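# Limits of Reweighting for the Parametric Bootstrap in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting lets one Monte Carlo sample supply the likelihood for every replicate of a parametric bootstrap. Geyer (1994a) proposed drawing that sample from a mixture and doubted that even this would work in high dimensions. We bound what any N points with positive weights, chosen before the bootstrap data are drawn, can achieve in the d-dimensional normal location model.

For $Cd\le N\le \exp(c\sqrt d)$, with suitable constants C and c, the smallest attainable Monte Carlo error of a replicate has order $1/\sqrt{\log(N/d)}$. Here error is measured in Euclidean norm, relative to the sampling error. The lower bound holds under every coupling of the approximate and exact bootstrap distributions. For the error of a replicate, it also holds in other exponential families in the large-sample limit with d and N fixed.

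In the normal model, accuracy in total variation has a sharp threshold at $N=2^{d/2+o(d)}$ as $d\to\infty$. Below it, every choice of points and positive weights gives a bootstrap distribution asymptotically singular to the exact one. Above it, reweighting a known normal mixture gives exponentially small error.

## 1 INTRODUCTION

Monte Carlo maximum likelihood (Geyer and Thompson 1992) replaces the intractable log normalizing constant of a d-parameter exponential family by

$$\psi(\theta)=\log\sum_{i=1}^N w_i e^{\theta\cdot x_i},\tag{1}$$

where the $x_i$ are simulated values of the natural statistic and the $w_i$ are positive weights. In the method of reweighting mixtures (Geyer 1994a), the points come from several distributions, and the weights are reciprocals of a mixture density estimated by reverse logistic regression. Adaptive importance sampling, quasi-Monte Carlo, and positive quadrature rules also lead to (1). We call any collection of points and positive weights a *design*.

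The estimated mean value map and Fisher information are

$$\tau(\theta)=\nabla\psi(\theta)=\sum_i p_i(\theta)x_i,\qquad V(\theta)=\nabla^2\psi(\theta),\tag{2}$$

where $p_i(\theta)=w_ie^{\theta\cdot x_i-\psi(\theta)}$. For data t, the Monte Carlo maximum likelihood estimate (MLE) $\hat\theta(t)$ is the unique maximizer of $\theta\cdot t-\psi(\theta)$. It exists when t is interior to the convex hull of the points, and then $\hat\theta(t)=\tau^{-1}(t)$. A parametric bootstrap simulates new data T from the fitted model and computes $\hat\theta(T)$, using the same design for every replicate.

Geyer (1994a, Section 5) gives this as a principal use of mixtures, adding that it appears to break down in high dimensions. We ask whether better mixtures, samplers, or weights can repair it. We work mainly in the model $N(\theta,I_d)$, the local limit of regular exponential families, with the fitted parameter at zero. Then T has the standard normal distribution γ, the exact MLE is T itself, and its sampling error has length about $\sqrt d$.

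For fixed d, Monte Carlo error has order $N^{-1/2}$ under the usual conditions (Geyer 1994b). Micaletto (2026) gives finite-sample upper and lower bounds for the normalizing constants. Exponential sample size requirements for importance sampling are known from Bengtsson, Bickel, and Li (2008) and Chatterjee and Diaconis (2018), but they concern independent draws with their importance weights.

The closest work on arbitrary designs concerns the value of the likelihood. The function $e^{\psi(\theta)-|\theta|^2}$ is proportional to a mixture of $N(x_i/2,I/2)$ densities. Approximating the normalizing constant in relative $L^1(\gamma)$ error is therefore the soft covering problem of Wyner (1975) and Han and Verdú (1993), from which the number $2^{d/2}$ is familiar. Ma, Wu, and Yang (2024) treat the best approximation by finite normal mixtures in one dimension.

Such results do not determine the accuracy of the maximizer. We show that polynomially many points can approximate $\tau^{-1}$ with vanishing relative error, although τ requires exponentially many. Our main result is that, over a range containing all polynomial N for large d, the error of $\tau^{-1}$ can decrease only logarithmically.

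## 2 A LOGARITHMIC LOWER BOUND

### 2.1 The Normal Model

The estimate never exists if $N\le d$, so assume $N>d$ and put

$$L=\log(eN/d),\qquad \sigma=\sqrt{d/L}.\tag{3}$$

An estimate that does not exist is counted as an extra outcome, infinitely far from all others. All proofs are in the Appendix.

**Theorem 1** *For each $\delta>0$ there is a $c>0$ such that, if $L\le c\sqrt d$, every design with N points satisfies*

$$P\{|\hat\theta(T)-\tilde T|\le c\sigma\}\le\delta\tag{4}$$

*for every joint distribution of $(T,\tilde T)$ with both marginals γ.*

The case $\tilde T=T$ bounds the error of a replicate. The general case shows that the errors of different replicates cannot cancel to leave an accurate bootstrap distribution. By conditioning, the theorem also covers random designs independent of $(T,\tilde T)$, including those produced by Markov chains.

In particular, a Monte Carlo error of at most $\epsilon\sqrt d$ with probability greater than δ requires

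$$N\ge \frac de\exp\left(\min\{c^2/\epsilon^2,\ c\sqrt d\}\right).$$

The proof has two parts. First, a typical t that is a weighted average of design points can be moved a long way by changing the weights by bounded factors. The convex conjugate of ψ stays within a constant of an affine function along the resulting segment. Second, one can slide t along a fraction $d^{-1/2}$ of such a segment while roughly preserving normal measure. The estimate fails to follow t, so the error cannot be concentrated near zero.

### 2.2 Other Exponential Families

The form (1) is preserved when the natural statistic is standardized and the parameter is correspondingly centered and scaled. In a family with the usual large-sample behavior, the standardized bootstrap statistic $T_n$ and exact MLE $\theta_n^*$ satisfy

$$T_n\xrightarrow{\mathcal D}\gamma,\qquad \theta_n^*-T_n\xrightarrow{P}0\tag{5}$$

as the size n of the data grows. The data may be discrete or dependent.

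**Theorem 2** *Fix d and N, assume (5), and let $\hat\theta_n$ be the estimators given by any sequence of designs with N points. For $0\le r<r'$,*

$$\limsup_{n\to\infty}P\{|\hat\theta_n(T_n)-\theta_n^*|\le r\}\le\sup\,\gamma\{t:|\hat\theta(t)-t|\le r'\},$$

*where the supremum is over designs with N points.*

## 3 AN EXPONENTIAL THRESHOLD

In this section $d\to\infty$ in the normal model, and the design depends on d. The true mean value map is the identity.

**Theorem 3** *If $r=o(\sqrt d)$ and $\liminf\gamma\{\theta:|\tau(\theta)-\theta|\le r\}>0$, then*

$$\liminf\, d^{-1}\log N\ge\tfrac12\log2.$$

Nothing is assumed about the accuracy of ψ, or about τ outside a set of small fixed probability. This allows the result to be applied to the bootstrap distribution.

**Theorem 4** *Fix $\epsilon>0$. If $N\le2^{(1/2-\epsilon)d}$, the total variation distance between γ and the distribution of $\hat\theta(T)$ tends to one for every sequence of designs.*

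*If $N\ge2^{(1/2+\epsilon)d}$, draw the $x_i$ independently from $N(0,2I)$ and take the importance weights $w_i=e^{-|x_i|^2/4}$. Then the expected distance is at most $e^{-cd}$ for some $c=c(\epsilon)>0$ and all large d.*

The distribution $N(0,2I)$ is the mixture of the model over the sampling distribution of the MLE.

For comparison, independent draws from the fitted model alone satisfy $\max_iT\cdot x_i\le|T|\{\sqrt{2\log N}+O_p(1)\}$. Their estimate therefore fails to exist with probability tending to one when $N\le e^{(1/2-\epsilon)d}$. Mixing lowers the base of the exponential from at least $\sqrt e$ to $\sqrt2$, and no design lowers it further.

## 4 EXAMPLE

The rate in Theorem 1 is attained by a very diffuse design. Let $g_1,\ldots,g_{N-1}$ be independent standard normal vectors. Give weight one to the origin and weight $e^{-\Lambda b}$ to each point $\Lambda g_i$, where $\Lambda,b>0$. Then

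$$\psi(\theta)=\log\Big(1+\sum_i e^{\Lambda(g_i\cdot\theta-b)}\Big).\tag{6}$$

As $\Lambda\to\infty$, maximum likelihood becomes the linear program

$$\text{maximize }\theta\cdot T\quad\text{subject to }g_i\cdot\theta\le b\text{ for all }i.\tag{7}$$

This random program was studied by Borgwardt (1987), and Bakhshi, Ostrowski, and Tikhomirov (2024) found the asymptotics of its value. We need the location of its solution.

**Theorem 5** *For each $\delta>0$ there is a C such that, if $C\le L\le d$, some design of the form (6) satisfies*

$$P\{|\hat\theta(T)-T|\le C\sigma\}\ge1-\delta.$$

With $N=d^2$, for instance, the MLE has relative error of order $(\log d)^{-1/2}$. By Theorem 3, the mean value map of the same design has nonvanishing relative error outside a set of vanishing normal measure. The design is tuned to the normal model and is meant only to establish sharpness.

## 5 DISCUSSION

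These results confirm Geyer's doubt and identify its cause as the form (1). Perfect samplers, known normalizing constants, and optimal points and weights do not remove the difficulty. In the range of Theorems 1 and 5, relative error ε costs $N=d\exp\{\Theta(\epsilon^{-2})\}$ points.

The bounds concern the whole parameter vector and a single design with positive weights. They do not cover signed weights, fresh simulation for each replicate, or the bootstrap distribution of one coordinate. We have not determined the best Euclidean error for N between $\exp(c\sqrt d)$ and $2^{d/2}$. Theorem 5 holds there, but the proof of Theorem 1 has a remainder of order $d^{1/4}$ that is no longer small compared with σ.

## APPENDIX: PROOFS

We write γ for both the standard normal measure and its density, Z for a standard normal vector, and $W_2$ for the quadratic Wasserstein distance. Three standard inequalities are used.

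- **Poincaré:** $\operatorname{Var}g(Z)\le E|\nabla g(Z)|^2$.
- **Talagrand (1996):** a probability measure $\nu\le\gamma/\delta$ has $W_2(\nu,\gamma)^2\le2\log(1/\delta)$. In particular, $E\operatorname{dist}(Z,D)^2\le-2\log\gamma(D)$.
- **Šidák (1967):** centered jointly normal variables satisfy $P\{|G_i|\le y_i\text{ for all }i\}\ge\prod_iP\{|G_i|\le y_i\}$.

The first lemma disposes of general couplings.

**Lemma 1** *Let T and $\tilde T$ have marginals γ, and suppose the event $A=\{|\hat\theta(T)-\tilde T|\le r\}$ has probability at least $\delta>0$. Given A, with probability at least 1/2,*

$$|\hat\theta(T)-T|\le\sqrt2\,r+4\sqrt{\log(1/\delta)}.$$

**Proof.** The conditional laws of T and $\tilde T$ are at most $\gamma/\delta$. By Talagrand's inequality, the conditional laws of T and $\hat\theta(T)$ are within $r+2\sqrt{2\log(1/\delta)}$ in $W_2$. A coupling carried by the graph of the gradient of a convex function is optimal for $W_2$ (Knott and Smith 1984), and $T=\nabla\psi(\hat\theta(T))$ on A. The same bound therefore holds for the conditional root mean square of $|\hat\theta(T)-T|$. Apply Markov's inequality. ∎

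For $S\subset\{1,\ldots,N\}$, let $U_S$ be the linear span of $\{x_i:i\in S\}$ and $P_S$ the orthogonal projection on it. Call t *typical* if $d/2\le|t|^2\le2d$ and

$$|P_St|^2\le12|S|\log(eN/|S|)\quad\text{for every nonempty }S.\tag{8}$$

Since $P\{\chi_j^2>y\}\le2^{j/2}e^{-y/4}$ and $\binom Nj\le(eN/j)^j$, condition (8) fails for T with probability at most $\sum_{j=1}^N(eN/j)^{-j}$. This tends to zero as $N\to\infty$. So T is typical with probability tending to one as $d\to\infty$, uniformly over designs.

The next proof uses a regularized form of the weights of Lewis (1978). It also uses a known identity for determinantal sampling, (9) below (see Dereziński, Khanna, and Mahoney 2020).

**Lemma 2** *Let $t=\sum_ip_ix_i$ be typical. With probability at least $1-5000/\sigma^2$ over Z, there are $\beta_i\in[-\frac12,\frac12]$ such that $v_0=\sum_i\beta_ip_ix_i$ satisfies*

$$|v_0|\le\sqrt d/200,\qquad Z\cdot v_0\ge10^{-4}\sigma\sqrt d.$$

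**Proof.** Discard the indices with $p_ix_i=0$. For positive numbers $\ell_i$ put

$$a_i=\frac{p_ix_i}{\sqrt{L\ell_i}},\qquad Q=\Big(I+\sum_ia_ia_i'\Big)^{-1}.$$

Choose the $\ell_i$ to minimize $\sum_i\ell_i-\log\det Q$. A minimum exists because this function diverges when any $\ell_i$ tends to zero or infinity. Differentiation gives $\ell_i=a_i'Qa_i$. Put $k=\sum_i\ell_i$.

*A random subset.* Let S have probability $\pi(S)$ proportional to the Gram determinant of $\{a_i:i\in S\}$, taken to be one for the empty set. These determinants sum to $\det Q^{-1}$. Adjoining a vector x to the $a_i$ multiplies the sum by $1+x'Qx$. The base times height formula shows that this factor is also $1+E\operatorname{dist}(x,U_S)^2$. Hence

$$x'Qx=E\operatorname{dist}(x,U_S)^2.\tag{9}$$

For $i\notin S$ we have $\pi(S\cup\{i\})=\pi(S)\operatorname{dist}(a_i,U_S)^2$. So (9) gives $P\{i\in S\}=\ell_i$, and $E|S|=k$.

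*A lower bound for k.* Let M have columns $a_i$. Then $t=M\lambda$ with $\lambda_i=\sqrt{L\ell_i}$. Since $M'QM\preceq I$, we have $t'Qt\le Lk$. By (8), (9), and Jensen's inequality,

$$d/2\le|t|^2=t'Qt+E|P_St|^2\le Lk+12k\log(eN/k).$$

If $k=x\sigma^2$ with $x\le1$, this and $L\ge1$ give $1/2\le x\{25+12\log(1/x)\}$. The right side increases on $(0,1]$ and is less than 1/2 at $x=1/200$. Thus $k\ge\sigma^2/200$.

*Bounded coefficients.* For S with $\pi(S)>0$, put

$$D_S=\Big\{\sum_{i\in S}\alpha_ia_i:|\alpha_i|\le4/\sqrt{\ell_i}\Big\},\qquad D=\Big\{\sum_i\alpha_ia_i:|\alpha_i|\le4\sqrt{\ell_i}\Big\}.$$

Because $P\{i\in S\}=\ell_i$, any choice of points $y_S\in D_S$ has $Ey_S\in D$.

For fixed S, the ith coordinate of $P_SZ$ in the basis $\{a_i:i\in S\}$ is centered normal with variance

$$s_{i,S}^2=\operatorname{dist}(a_i,U_{S\setminus\{i\}})^{-2}=\pi(S\setminus\{i\})/\pi(S).$$

Šidák's inequality and the elementary bound $P\{|Z_1|\le y\}\ge e^{-2/y^2}$ show that $D_S$ has standard normal measure at least $\exp(-\sum_{i\in S}\ell_is_{i,S}^2/8)$ in $U_S$. Talagrand's inequality, averaged over S, now gives

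$$E\operatorname{dist}(P_SZ,D_S)^2\le\frac14\sum_i\ell_i\sum_{S\ni i}\pi(S\setminus\{i\})\le\frac k4.$$

Let $\Gamma(z)=\max_{y\in D}(2z\cdot y-|y|^2)$. Take y to be the average over S of the projections of z on $D_S$. Concavity in y yields

$$E\Gamma(Z)\ge E\{|P_SZ|^2-\operatorname{dist}(P_SZ,D_S)^2\}\ge3k/4\ge3\sigma^2/800.$$

The maximizer $y(z)$ is the projection of z on D, and $\nabla\Gamma=2y$. Since $0\in D$, we have $|y|^2\le\Gamma\le2z\cdot y$. The Poincaré inequality gives $\operatorname{Var}\Gamma\le4E\Gamma$. Hence $\Gamma\ge E\Gamma/2\ge\sigma^2/625$, except with probability at most $16/E\Gamma\le5000/\sigma^2$.

On this event take $v_0=\sqrt d\,y/(200\sqrt\Gamma)$. It satisfies both asserted inequalities. It also lies in $(\sqrt L/8)D$, which is the set of sums $\sum\beta_ip_ix_i$ with $|\beta_i|\le1/2$. ∎

The third lemma moves points in two opposite directions, so that first-order changes of density and Jacobian cancel. This device is used for Gibbs measures by Richthammer (2007). Here convexity supplies the required bound on the derivative of the displacement. Write

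$$\Delta_F(t,v)=F(t+v)+F(t-v)-2F(t).$$

**Lemma 3** *Let F be smooth and convex on $\mathbb R^d$, with $d\ge2$. Fix $z\ne0$ and $h\in\mathbb R$. Let $v(t)$ minimize $\Delta_F(t,v)+|v|^2/d$ subject to $z\cdot v=h$, and put $m_s(t)=t+sv(t)$. If $|v|^2\le3d$ on a Borel set A and $|s|\le d^{-1/2}$, then*

$$\gamma(m_sA)+\gamma(m_{-s}A)\ge\gamma(A)/5.$$

**Proof.** The objective is strongly convex, so v is well defined, and it is smooth by the implicit function theorem. At the minimum,

$$\nabla F(t+v)-\nabla F(t-v)+2v/d\quad\text{is parallel to }z.\tag{10}$$

Suppose $m_s(t_1)=m_s(t_2)$, and put $u=v(t_1)-v(t_2)$, which is orthogonal to z. The points $t_j+v(t_j)$ differ by $(1-s)u$, and the points $t_j-v(t_j)$ differ by $-(1+s)u$. Subtract the two versions of (10) and take the inner product with u. Monotonicity of $\nabla F$ gives $0\ge2|u|^2/d$. So $m_s$ is injective.

Let $H_\pm$ be the compressions of $\nabla^2F(t\pm v)$ to $z^\perp$. The derivative $Dv$ has range in $z^\perp$. By (10), its restriction to that subspace is

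$$-(H_++H_-+2I/d)^{-1}(H_+-H_-).$$

Since $H_\pm$ are positive semidefinite, all eigenvalues of $Dv$ are real and lie in $(-1,1)$. Hence the Jacobians $J_{\pm s}$ of $m_{\pm s}$ are positive, and $J_sJ_{-s}\ge(1-s^2)^d\ge1/4$.

On A we also have $\gamma(t+sv)\gamma(t-sv)\ge e^{-3}\gamma(t)^2$. Change of variables and the arithmetic-geometric mean inequality give $\gamma(m_sA)+\gamma(m_{-s}A)\ge e^{-3/2}\gamma(A)$. ∎

**Proof of Theorem 1.** Suppose the theorem false, and let $c\to0$ along counterexamples. Since $L>1$, this forces $d\to\infty$. By Lemma 1, after reducing δ, we obtain designs with

$$d^{1/4}=o(\sigma),\qquad r=o(\sigma),\qquad\gamma\{t:|\hat\theta(t)-t|\le r\}\ge\delta>0.\tag{11}$$

Call t *good* if it is typical and $|\hat\theta(t)-t|\le r$. All that follows is for large d.

*The conjugate function.* Put

$$f(t)=\max_{|\theta|\le2\sqrt d}\{\theta\cdot t-\psi(\theta)\}.$$

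The points affinely span $\mathbb R^d$, so ψ is strongly convex on this ball. Thus f is convex and $2\sqrt d$-Lipschitz, and its gradient is Lipschitz. Convolution with a narrow smooth probability density gives a smooth, convex, $2\sqrt d$-Lipschitz F with $|F-f|\le0.1$ and $|\nabla F-\nabla f|\le1$.

For every probability vector q, Jensen's inequality gives

$$f\Big(\sum_iq_ix_i\Big)\le\sum_iq_i\log(q_i/w_i).\tag{12}$$

If t is good, then $|\hat\theta(t)|<2\sqrt d$. So $\nabla f(t)=\hat\theta(t)$, and equality holds in (12) for the weights $p_i=p_i(\hat\theta(t))$, whose mean is t.

*Choice of a direction.* Put $a=d^{-3/4}$. For independent T and Z,

$$E\Delta_F(T,aZ)=2E\{F(\sqrt{1+a^2}\,T)-F(T)\}\le2a^2d=2d^{-1/2}.$$

Consider the pairs $(t,z)$ for which t is good, the conclusion of Lemma 2 holds with these $p_i$, and

$$|z\cdot t|\le K\sqrt d,\qquad|z\cdot(t-\nabla F(t))|\le K(r+1),\qquad\Delta_F(t,az)\le Kd^{-1/2}.\tag{13}$$

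By Lemma 2 and Markov's inequality, these pairs have probability at least $\delta-3/K^2-2/K-o(1)$. Choose $K=K(\delta)$ so that this exceeds $\delta/2$. By Fubini's theorem there is a $z\ne0$ whose section A has $\gamma(A)\ge\delta/2$. Fix this z, and put $h=\sigma\sqrt d/20000$.

*Nearly affine segments.* For $t\in A$, take $\beta_i$ and $v_0$ from Lemma 2. Put $\bar\beta=\sum p_i\beta_i$ and $v=v_0-\bar\beta t$. Then $|v|\le\sqrt d$, and $z\cdot v\ge h$ by (13).

The points $t\pm v$ are the means of the probability vectors $p_i\{1\pm(\beta_i-\bar\beta)\}$. For $|x|\le1$,

$$(1+x)\log(1+x)+(1-x)\log(1-x)\le2\log2.$$

Therefore (12) gives $\Delta_f(t,v)\le2\log2$, and so $\Delta_F(t,v)\le2$. Shrinking v until $z\cdot v=h$ preserves this bound and the bound on $|v|$. The minimizer in Lemma 3 consequently satisfies

$$\Delta_F(t,v(t))\le3,\qquad|v(t)|^2\le3d,\qquad t\in A.\tag{14}$$

*The change in the gradient.* Let $t\in A$ and $|s|\le d^{-1/2}$. Put $t'=m_s(t)$ and $u=\nabla F(t')-\nabla F(t)$. The function

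$$B(x)=F(t+xv(t))-F(t)-xv(t)\cdot\nabla F(t)$$

is convex, and by (14) it lies between 0 and 3 on $[-1,1]$. Hence $|B'|\le6$ on $[-\frac12,\frac12]$, and $u\cdot(t'-t)=sB'(s)\le6d^{-1/2}$.

The supporting hyperplane inequalities, first at $t'$ and then at t, give

$$F(t\pm az)-F(t)\mp az\cdot\nabla F(t)\ge\pm az\cdot u-u\cdot(t'-t).$$

The two left sides are nonnegative and sum to $\Delta_F(t,az)$. By (13), $|z\cdot u|\le(K+6)d^{1/4}$.

*The contradiction.* Define $g(t)=z\cdot(t-\nabla F(t))$ on all of $\mathbb R^d$. For t and s as above, $g(t')=g(t)+sh-z\cdot u$, so

$$|g(m_s(t))-sh|\le\rho:=K(r+1)+(K+6)d^{1/4}.$$

Let $J=\lfloor h/(3\rho\sqrt d)\rfloor$. The sets $m_sA$ with $s=3j\rho/h$, for $j=\pm1,\ldots,\pm J$, are therefore disjoint. Lemma 3 gives $1\ge J\delta/10$. But $\rho=o(\sigma)$ by (11), so $J\to\infty$. ∎

**Proof of Theorem 2.** By (5), we may replace $\theta_n^*$ by $T_n$ at the cost of increasing r to some $r''<r'$. Pass to a subsequence attaining the limit superior. We may assume that the designs affinely span $\mathbb R^d$, since otherwise their estimates never exist. By Skorokhod's theorem, we may also assume $T_n\to T$ almost surely.

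Fix R and let $f_n(t)=\max_{|\theta|\le R}\{\theta\cdot t-\psi_n(\theta)\}$. These functions are differentiable, convex, and R-Lipschitz. Along a further subsequence, $f_n-f_n(0)$ converges pointwise to a convex f. Almost surely f is differentiable at T, and then both $\nabla f_n(T_n)$ and $\nabla f_n(T)$ converge to $\nabla f(T)$ (Rockafellar 1970, Theorem 24.5).

Suppose $|T|<R-r'$. For large n, the inequality $|\hat\theta_n(T_n)-T_n|\le r''$ implies $\nabla f_n(T_n)=\hat\theta_n(T_n)$, and hence $|\nabla f_n(T)-T|\le r'$. Then $\nabla f_n(T)$ is interior to the ball and equals $\hat\theta_n(T)$. This proves the assertion with the additional term $P\{|T|\ge R-r'\}$ on the right. Let $R\to\infty$. ∎

**Proof of Theorem 3.** Assume $r\ge1$, let $\theta\sim\gamma$, and put $\eta(\theta)=\tau(\theta)-\theta$. The function

$$\omega(\kappa)=E\big[(\kappa/|\eta|)\,1\{|\eta|>\kappa\}\big]$$

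satisfies $\int_0^\infty\omega(\kappa)\,d\kappa/\kappa\le1$. Since $\sqrt d/r\to\infty$, we can choose κ between r and $(r\sqrt d)^{1/2}$ with $\omega(\kappa)\to0$ and $P\{|\eta|=\kappa\}=0$. Then $\kappa=o(\sqrt d)$, and $A=\{|\eta|\le\kappa\}$ has probability bounded away from zero.

Let Π be the projection on the ball of radius κ. Its derivative is the identity inside the ball. At a point y outside, the derivative is symmetric and positive semidefinite, with trace at most $d\kappa/|y|$. Gaussian integration by parts gives

$$\kappa\sqrt d\ge E\,\theta\cdot\Pi(\eta)=E\operatorname{tr}\{D\Pi(\eta)(V-I)\}\ge E\{1_A(\operatorname{tr}V-d)\}-d\,\omega(\kappa).$$

Hence $E(\operatorname{tr}V\mid A)\le d+o(d)$.

Now put $M(\theta)=\sum_i\exp(|\theta|^2/2-|\theta-x_i/2|^2)$, so that $EM=N2^{-d/2}$. Averaging the exponents with weights $p_i(\theta)$ gives

$$\log M\ge\frac{|\theta|^2}2-\Big|\theta-\frac\tau2\Big|^2-\frac{\operatorname{tr}V}4=\frac{|\theta|^2+2\theta\cdot\eta-|\eta|^2-\operatorname{tr}V}4.$$

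Since $E(|\theta|^2\mid A)=d+O(\sqrt d)$, we obtain $E(\log M\mid A)\ge-o(d)$. By Jensen's inequality, the left side is at most $\log\{N2^{-d/2}/\gamma(A)\}$. ∎

**Proof of Theorem 4.** Suppose the distance is at most $1-\delta$ along a subsequence. A maximal coupling has $\hat\theta(T)=\tilde T$, and thus $T=\tau(\tilde T)$, with probability at least δ. Lemma 1 gives

$$\gamma\{\theta:|\tau(\theta)-\theta|\le4\sqrt{\log(1/\delta)}\}\ge\delta/2.$$

Theorem 3 now proves the first assertion.

The second follows by the truncation argument of soft covering and of Chatterjee and Diaconis (2018). Let $\gamma_2$ be the $N(0,2I)$ density and $W_\theta(x)=\gamma(x-\theta)/\gamma_2(x)$. Then $p_i(\theta)$ is proportional to $W_\theta(x_i)$. Take $\theta\sim\gamma$, independent of Z and the design. We have

$$\log W_\theta(\theta+Z)=\tfrac d2\log2+\big(\tfrac14|\theta+Z|^2-\tfrac12|Z|^2\big).$$

The term in parentheses is a sum of d independent copies of a centered variable whose moment generating function is finite near zero. With $M=2^{(1+\epsilon)d/2}$, the probability $\alpha=P\{W_\theta(\theta+Z)>M\}$ is therefore exponentially small.

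For $g\in L^2(\gamma)$, split each summand below according to whether $W_\theta\le M$. A variance bound for one part and the Cauchy-Schwarz inequality for the other give

$$E\Big|\frac1N\sum_iW_\theta(x_i)g(x_i-\theta)-Eg(Z)\Big|\le\|g\|_{L^2(\gamma)}\big(\sqrt{M/N}+2\sqrt\alpha\big).$$

Apply this to the $O(d^2)$ monomials of degree at most two. Except with exponentially small probability, $|\theta|\le2\sqrt d$ and both $\tau(\theta)-\theta$ and $V(\theta)-I$ are exponentially small.

On $\mathbb R^d$, the estimate $\hat\theta(T)$ has density $q(\theta)=\gamma(\tau(\theta))\det V(\theta)$. The expected total variation distance equals $E\{1-q(\theta)/\gamma(\theta)\}_+$, which is thus exponentially small. ∎

**Proof of Theorem 5.** Put $n=N-1$, and take the $g_i$ independent of T. The program (7) is bounded exactly when T lies in the cone generated by the $g_i$. In that case there is almost surely a unique set B of d indices with the following two properties:

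- $T=\sum_{i\in B}\lambda_ig_i$ with all $\lambda_i>0$.
- If $\{x:u\cdot x=z\}$ is the hyperplane through these $g_i$, with $|u|=1$ and $z>0$, then $u\cdot g_i<z$ for all other i.

The solution is then $\theta_0=bu/z$.

*The distance z.* Let Φ be the standard normal distribution function. Let μ be the subprobability law of z for $B=\{1,\ldots,d\}$ on the event that the first property holds. This measure does not depend on n. On the event that the program is bounded, z has law $\binom nd\Phi(z)^{n-d}\mu(dz)$.

By Wendel (1962), the convex hull of $n+1$ independent standard normal points contains the origin with probability $P\{\operatorname{Bin}(n,\frac12)\ge d\}$. Applied to $g_1,\ldots,g_n,-T$, this is the probability that the program is bounded. It also equals $P\{G>0\}$, where G is the dth largest of n independent standard normal variables. Hence

$$\int\Phi^{n-d}\,d\mu=d\int_0^\infty\Phi^{n-d}(1-\Phi)^{d-1}\,d\Phi\qquad\text{for every }n\ge d.$$

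Moments determine a finite measure on a bounded interval. So z has the law of G restricted to $(0,\infty)$. This is a version of the beta law of Campi and Garatti (2008).

Put $z_0=EG$ and $b=z_0\sqrt d$. An order statistic is 1-Lipschitz, so $\operatorname{Var}G\le1$. As $L\to\infty$, we have $n\{1-\Phi(\sqrt L)\}/d\to\infty$, and hence $P\{G\ge\sqrt L\}\to1$, uniformly in d. For large L, therefore, $b>0$, and with probability near one the program is bounded with $z\ge\sqrt L$.

*The direction u.* Write $g_i=zu+\xi_i$ for $i\in B$. Write $T=s(zu+y)$ with $s>0$ and $y=\sum\pi_i\xi_i$, where π is a probability vector.

The affine Blaschke-Petkantschin formula (Miles 1971) describes d independent normal points given their hyperplane. The $\xi_i$ have the product normal law on $u^\perp$, weighted by the volume of their simplex. Changing variables from T to $(s,\pi)$ contributes a second factor of this volume. Integrating out s contributes a constant times $(z^2+|y|^2)^{-d/2}$. The second property of B contributes a factor depending only on z.

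The factor $(z^2+|y|^2)^{-d/2}$ decreases in $|y|$, so omitting it can only increase the conditional mean of $|y|^2$. Without it, π is uniform on the simplex and independent of the $\xi_i$.

Apply to the $\xi_i$ an orthogonal $d\times d$ matrix with constant first row. This produces the standard normal vector $\sqrt d\,\bar\xi$ and an independent $(d-1)\times(d-1)$ matrix Ξ, whose standard normal density is weighted by $(\det\Xi)^2$. Homogeneity gives $E\operatorname{tr}\Xi\Xi'=(d-1)^2+2(d-1)$, and invariance then gives $E\,\Xi\Xi'=(d+1)I$. Since $E\sum(\pi_i-1/d)^2=(d-1)/\{d(d+1)\}$, we conclude that

$$E(|y|^2\mid B,u,z)\le\frac{d-1}d+\frac{d-1}d<2.$$

The angle between u and T has tangent $|y|/z$. Consequently

$$|\theta_0-T|\le\frac{\sqrt d}z\big(|z-z_0|+|y|\big)+\big||T|-\sqrt d\big|.$$

The last term has mean square at most 2, and $\sigma\ge1$. For large enough $C=C(\delta)$, the program is therefore bounded with $|\theta_0-T|\le(C-1)\sigma$, with probability at least $1-\delta/2$.

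*Finite Λ.* By (6), $\psi(\theta)\ge\Lambda\max_i(g_i\cdot\theta-b)_+$. When $\Lambda\ge2\sum_{i\in B}\lambda_i$, it follows that

$$\theta\cdot T-\psi(\theta)\le\theta_0\cdot T-\sum_{i\in B}\lambda_i|g_i\cdot(\theta-\theta_0)|.$$

For each $0<x<1$ we have $\psi(x\theta_0)\to0$ as $\Lambda\to\infty$. So the maximum of the left side is attained and tends to $\theta_0\cdot T$. The $g_i$ with $i\in B$ form a basis, and hence $\hat\theta(T)\to\theta_0$.

Choose Λ so large that the probability of a bounded program with $|\hat\theta(T)-\theta_0|>1$ is at most $\delta/2$. Then $|\hat\theta(T)-T|\le C\sigma$ with probability at least $1-\delta$ over T and the $g_i$ together. The same bound therefore holds for some fixed values of the $g_i$. ∎
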